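\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[2]{\medskip\noindent\underline{\textit{Step #1}}: #2\par\smallskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Sharp rates of approximation and stability for expected profit and cost yields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Djehiche, Hamad\`ene and Morlais construct the expected profit and cost yields of an investment as the monotone limit of a sequence of scalar reflected BSDEs. We determine how slow this construction can be. Consider bounded data whose two exit costs are It\^o processes with bounded drifts, and suppose that the conditional expected time these costs spend within $p$ of each other is $O(F(p))$, where $F$ is concave. Put $G(q)=q\int_q^\infty F(p)p^{-2}dp$. We prove that the worst-case error after $n$ steps is $\rho(n)$, up to constant factors in the value and in $n$, where $\rho=G(-\rho')$. We also prove that $G$ is, up to constants, the worst-case modulus of continuity of the yields with respect to the costs. For $F(p)=p^\gamma$, $0<\gamma<1$, the error is of order $n^{-\gamma/(1-\gamma)}$. For $F(p)=p$ it is $\exp(-\Theta(\sqrt n))$, and both geometric convergence and Lipschitz stability fail. If no $F$ is prescribed, the scheme has no rate and the solution of the associated variational inequalities has no general modulus of continuity, even for smooth data with a unique solution.
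\end{abstract}
\noindent\textbf{AMS Classification subjects}: 60G40; 60H10; 93E20; 65C30.

\section{Introduction}

A firm that considers abandoning a project has to value two uncertain cash-flows, the profit and the cost, and the value of each depends on the other. Djehiche, Hamad\`ene and Morlais \cite{DHM} model this situation by two coupled optimal stopping problems. Take the horizon to be $1$. Given running rates $\psi_1,\psi_2$, terminal values $\xi^1,\xi^2$ and exit payments $a,b$, both of which we call exit costs, the expected profit yield $Y^1$ and cost yield $Y^2$ should satisfy
\begin{align}
Y^1_t&=\esssup_{\tau\ge t}\E\Big[\int_t^\tau\psi_1\,ds+(Y^2_\tau-a_\tau)\ind_{[\tau<1]}+\xi^1\ind_{[\tau=1]}\,\Big|\,\F_t\Big],\label{snell1}\\
Y^2_t&=\essinf_{\sigma\ge t}\E\Big[\int_t^\sigma\psi_2\,ds+(Y^1_\sigma+b_\sigma)\ind_{[\sigma<1]}+\xi^2\ind_{[\sigma=1]}\,\Big|\,\F_t\Big].\label{snell2}
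\end{align}
The corresponding system of reflected backward SDEs (RBSDEs) is
\[
(\cS)\quad\left\{\begin{array}{l}
Y^1_t=\xi^1+\int_t^1\psi_1(s,Y^1_s,Z^1_s)ds+(K^1_1-K^1_t)-\int_t^1Z^1_sdB_s,\\[3pt]
Y^2_t=\xi^2+\int_t^1\psi_2(s,Y^2_s,Z^2_s)ds-(K^2_1-K^2_t)-\int_t^1Z^2_sdB_s,\\[3pt]
\Delta^1:=Y^1-Y^2+a\ge0,\qquad \Delta^2:=Y^1-Y^2+b\ge0,\\[3pt]
\int_0^1\Delta^1_sdK^1_s=\int_0^1\Delta^2_sdK^2_s=0.
\end{array}\right.
\]
In \cite{DHM} a minimal solution is obtained by solving the two equations in turn. The $n$-th iterate $Y^{1,n}$ can be read as the profit yield when the profit side may exit at most $n$ times. The solution is shown there to be unique if the generators do not depend on $(y,z)$ and
\begin{equation}\label{null}
\int_0^1\ind_{[a_s=b_s]}ds=0\quad\PP\mbox{-a.s.}
\end{equation}
In the Markovian case it then gives a continuous viscosity solution of a system of variational inequalities. These results are qualitative. We ask how far convergence can be improved to a rate, uniqueness to a stability estimate, and continuity to a modulus.

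For impulse control and optimal switching, iterated optimal stopping converges geometrically. This goes back to Hanouzet and Joly \cite{HJ}; general versions are due to Reisinger and Zhang (\cite[Theorem 3.4]{RZ1}, \cite[Proposition 4.1]{RZ2}). The proofs use the convexity (or concavity) of the iteration and a positive lower bound on the costs. Neither is available here. One envelope is a supremum and the other an infimum, and a round trip pays $b-a$, which may vanish and change sign. The same feature puts $(\cS)$ outside the no-free-loop setting usual for switching games \cite{HMM}. The scheme has been extended to two modes by Djehiche and Hamdi \cite{DH}, but we know of no earlier upper or lower bound on its error.

We make \eqref{null} quantitative by assuming that
\begin{equation}\label{margin}
\E\Big[\int_t^1\ind_{[|a_s-b_s|\le p]}ds\,\Big|\,\F_t\Big]\le\kappa F(p),\qquad 0\le t\le1,\ p>0.
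\end{equation}
This is an analogue of the margin condition of Mammen and Tsybakov \cite{MT}. For bounded data with It\^o costs of bounded drift, and for \emph{every} concave $F$, we find the worst-case error of the scheme and the worst-case effect on the yields of a change of size $p$ in the costs. The orders of magnitude in the basic cases are as follows.
\[
\begin{array}{l|l|l}
F(p)&\mbox{change in the yields}&\mbox{error after $n$ steps}\\ \hline
p&p\log(e/p)&\exp(-\Theta(\sqrt n))\\
p\log^\alpha(e/p),\ \alpha>0&p\log^{\alpha+1}(e/p)&\exp(-\Theta(n^{1/(\alpha+2)}))\\
p^\gamma,\ 0<\gamma<1&p^\gamma&n^{-\gamma/(1-\gamma)}\\
\log^{-\alpha}(e/p),\ \alpha>0&\log^{-\alpha}(e/p)&(\log n)^{-\alpha}
\end{array}
\]
The first line is a stochastic effect: if $F(p)=p$ and $b-a$ has no martingale part, convergence is geometric (Remark \ref{fv}). In our examples the gap $b-a$ uses its noise to cross zero at many different scales while spending very little time near zero, and each double crossing forces a new exit. The matching upper bounds compare the iterates with a strict subsolution, a usual device in impulse control (see \cite{RZ2}). Here the subsolution is built from logarithms of the distances to the two obstacles.

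Section 2 fixes the assumptions and states the main results. Section 3 proves them, and ends with three examples of slow convergence for fixed data. Section 4 deals with the regularity of the solution of the variational inequalities, a question set aside in \cite{DHM}.

\section{Preliminaries and the main results}

Let $B$ be a $d$-dimensional Brownian motion, $W$ its first coordinate and $(\F_t)$ its completed filtration. We write $\cS^2$ for the continuous adapted processes on $[0,1]$ with square integrable supremum, $\mathcal A^2$ for those that are nondecreasing and start at $0$, and $\mathcal M^{d,2}$ for the progressive $\R^d$-valued processes in $L^2(dt\otimes d\PP)$. A solution of $(\cS)$ consists of two triples $(Y^i,Z^i,K^i)$ in $\cS^2\times\mathcal M^{d,2}\times\mathcal A^2$. We put $\|X\|=\esssup_\omega\sup_t|X_t|$.

\begin{definition}
A gauge is a concave increasing bijection $F$ of $[0,1]$, extended by $F=1$ on $[1,\infty)$. We associate with it the functions
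\[
G(q)=\int_1^\infty\frac{F(qy)}{y^2}dy=q\int_q^\infty\frac{F(p)}{p^2}dp,\qquad I(u)=\int_u^1\frac{dv}{G^{-1}(v)},\qquad\rho=I^{-1}.
\]
\end{definition}

The function $G$ is again a gauge. Since $F(p)\ge p$ on $[0,1]$,
\begin{equation}\label{Glow}
G(q)\ge F(q)\quad\mbox{and}\quad G(q)\ge q\log(e/q),\qquad0<q\le1.
\end{equation}
In particular $I(0+)=\infty$, and $\rho:[0,\infty)\to(0,1]$ is the decreasing solution of $\rho=G(-\rho')$, $\rho(0)=1$.

For $\kappa\ge1$, let $\D(F,\kappa)$ be the class of data $(\psi_1,\psi_2,\xi^1,\xi^2,a,b)$ that satisfy the following assumptions.
\begin{itemize}
\item[\textbf{(H1)}] The $\psi_i$ are progressive and $\kappa$-Lipschitz in each of $y$ and $z$, and $|\psi_i(t,0,z)|\le\kappa$ for all $z$.
\item[\textbf{(H2)}] The costs $a,b$ are It\^o processes with volatilities in $\mathcal M^{d,2}$. They and their drifts are bounded by $\kappa$.
\item[\textbf{(H3)}] The $\xi^i$ are $\F_1$-measurable, $|\xi^i|\le\kappa$, and $\xi^1-\xi^2\ge\max(-a_1,-b_1)$.
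\item[\textbf{(H4)}] Condition \eqref{margin} holds.
\end{itemize}

By \cite{EKPPQ}, an RBSDE with such a generator and terminal value, and with one barrier in $\cS^2$ compatible with the terminal value, has a unique solution. Its first component is a Snell envelope as in \eqref{snell1} or \eqref{snell2}. The \emph{increasing scheme} of \cite{DHM} starts from the solution $Y^{1,0}$ of the unreflected BSDE $(\psi_1,\xi^1)$ and continues, for $n\ge0$, with
\[
(\cS_n)\quad\left\{\begin{array}{l}
Y^{2,n+1}\mbox{ solves the RBSDE $(\psi_2,\xi^2)$ with upper barrier }Y^{1,n}+b,\\
Y^{1,n+1}\mbox{ solves the RBSDE $(\psi_1,\xi^1)$ with lower barrier }Y^{2,n+1}-a.
\end{array}\right.
\]
The reflecting processes are denoted by $K^{i,n}$. The substitution
\begin{equation}\label{sym}
(Y^1,Y^2,K^1,K^2,a,b)\longmapsto(-Y^2,-Y^1,K^2,K^1,b,a),
\end{equation}
with $\xi^i$ replaced by $-\xi^{3-i}$ and $\psi_i(t,y,z)$ by $-\psi_{3-i}(t,-y,-z)$, preserves $(\cS)$ and $\D(F,\kappa)$. It turns the increasing scheme into the \emph{decreasing scheme}, so our bounds have counterparts for the latter.

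\begin{thm}[{\cite[Theorem 2.2 with its proof, and Theorem 3.1]{DHM}}]\label{known}
Under \emph{(H1)--(H3)}, the system $(\cS)$ has a minimal solution, and $Y^{i,n}\uparrow Y^i$ for this solution. If moreover the generators do not depend on $(y,z)$ and \eqref{null} holds, there is no other solution.
\end{thm}

We now state the main results. In Sections 2 and 3, the letters $c,C$ denote positive constants that depend only on $\kappa$, and in particular not on $F$.

\begin{thm}[Rate of the scheme]\label{rate}
Let $F$ be a gauge.
\begin{itemize}
\item[(i)] For all data in $\D(F,\kappa)$ the solution of $(\cS)$ is unique, and for all $n\ge0$,
\[
\|Y^1-Y^{1,n}\|+\|Y^2-Y^{2,n+1}\|\le C\rho(cn).
\]
\item[(ii)] For every $n\ge1$ there are data in $\D(F,66)$ such that $Y^1_0-Y^{1,n}_0\ge c\rho(Cn)$.
\end{itemize}
\end{thm}

\begin{thm}[Dependence on the costs]\label{stab}
Let $F$ be a gauge and $0<p\le1$.
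\begin{itemize}
\item[(i)] Take data in $\D(F,\kappa)$ and $\tilde a,\tilde b\in\cS^2$ with $\|\tilde a-a\|\le p$ and $\|\tilde b-b\|\le p$. Every solution $\tilde Y$ of $(\cS)$ with costs $\tilde a,\tilde b$ satisfies $\|\tilde Y^i-Y^i\|\le CG(p)$, $i=1,2$.
\item[(ii)] There are data in $\D(F,66)$ for which the minimal solution $\tilde Y$ with costs $(a+p,b)$ satisfies $Y^1_0-\tilde Y^1_0\ge cG(p)$.
\end{itemize}
\end{thm}

The table in the introduction follows by computing $G$ and $I$. For instance, $F(p)=p^\gamma$ with $\gamma<1$ gives $G(q)\asymp q^\gamma$ and $I(u)\asymp u^{1-1/\gamma}$ near $0$, while $F(p)=p$ gives $G(q)=q\log(e/q)$ and $I(u)\asymp\log^2(1/u)$. The data in Theorem \ref{rate}(ii) depend on $n$. In the next result they do not.

\begin{thm}[Fixed data]\label{fixed}
In each of the following cases $(\cS)$ has a unique solution.
\begin{itemize}
\item[(i)] For $F(p)=p$ there are data in $\D(F,66)$ with $Y^1_0-Y^{1,n}_0\ge e^{-C\sqrt n}$ for all $n\ge1$.
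\item[(ii)] For $F(p)=p^\gamma$, $0<\gamma<1$, there are deterministic data in $\D(F,1/\gamma)$ with $Y^1_0-Y^{1,n}_0\ge\frac12(2n)^{-\gamma/(1-\gamma)}$ for all $n\ge1$.
\item[(iii)] Let $\delta_n>0$ tend to $0$. There are data with constant generators and terminal values, and with costs that are $C_b^\infty$ functions of $W_t$, for which both schemes have error at least $\delta_n$ at time $0$ for all large $n$.
\end{itemize}
\end{thm}

\begin{remark}
All the lower bounds use generators that do not depend on $(y,z)$. The boundedness assumptions in \emph{(H1)--(H3)}, which are stronger than the assumptions of \cite{DHM}, serve for the upper bounds. We do not identify the best constants inside $\rho$.
\end{remark}

We shall use the following standard form of the comparison principle.

\begin{lemma}\label{max}
Let $X\in\cS^2$ satisfy $dX=dA+\zeta\,dB$, where $A$ is continuous and of finite variation. If $X_1\le0$ and the measure $\ind_{[X>0]}(dA+\kappa|\zeta|dt)$ is nonnegative, then $X\le0$.
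\end{lemma}
\begin{proof}
The finite variation part of $(X^+)^2$ is $2X^+dA+\ind_{[X>0]}|\zeta|^2dt\ge-\kappa^2(X^+)^2dt$. Hence $e^{\kappa^2t}(X_t^+)^2$ is a nonnegative local submartingale. It has an integrable supremum and vanishes at $t=1$, so it is zero.
\end{proof}

\section{Proof of the main results}

For $j\ge0$ put
\[
q_j=G^{-1}(4^{-j}),\qquad m_j=\frac{4^{-j}}{q_j}=\int_{q_j}^\infty\frac{F(p)}{p^2}dp.
\]
Then $1=m_0\le m_1\le\cdots$. Splitting the integral $I$ at the points $4^{-j}$ gives
\begin{equation}\label{sumI}
\frac34\sum_{j=0}^{J-1}m_j\le I(4^{-J})\le3\sum_{j=1}^Jm_j.
\end{equation}

\subsection{The upper bounds}\label{upper}

Fix data in $\D(F,\kappa)$ and any solution of $(\cS)$.

\step1{Reduction and a priori estimates.}
Multiply $Y^i,Z^i,dK^i,a,b$ and the iterates by $e^{\kappa t}$. The new generators are $e^{\kappa t}\psi_i(t,e^{-\kappa t}y,e^{-\kappa t}z)-\kappa y$, and the new data satisfy (H1)--(H4) with the same $F$ and a larger $\kappa$. Errors and perturbations change by bounded factors, and $G(\lambda p)\le\lambda G(p)$ for $\lambda\ge1$. We may therefore assume in this subsection that \emph{the generators are nonincreasing in $y$}.

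Then $\psi_i(t,y,z)\le\kappa$ for $y\ge0$. Lemma \ref{max} applied to $Y^2_t-\kappa(2-t)$ gives $Y^2\le2\kappa$. Hence $dK^1$ vanishes on $[Y^1>3\kappa]$, and the lemma applied to $Y^1_t-\kappa(4-t)$ gives $Y^1\le4\kappa$. By \eqref{sym}, $\|Y^i\|\le4\kappa$ for $i=1,2$, and likewise $\|Y^{1,0}\|\le2\kappa$. Only the boundedness of the costs has been used so far.

It follows that $\psi_i(t,Y^i_t,Z^i_t)$ is bounded. With $K=K^1+K^2$, the finite variation part of $\Delta^i$ is thus $\beta^idt-dK$, where $|\beta^i|\le C$. Since $\Delta^i\ge0$, Tanaka's formula shows that $\int\ind_{[\Delta^i=0]}d\Delta^i$ is nondecreasing. Therefore $\ind_{[\Delta^i=0]}dK\le Cdt$, and
\begin{equation}\label{density}
dK^i=k^idt,\qquad0\le k^i\le C\ind_{[\Delta^i=0]}.
\end{equation}
So $\Delta^1,\Delta^2$ are bounded It\^o processes with bounded drifts. Note that $\Delta^2-\Delta^1=b-a$.

\step2{A logarithmic correction.}
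\begin{lemma}\label{corr}
For $0<q\le1$ there are nonnegative It\^o processes $V^1,V^2$, with $dV^i=-v^idt+\zeta^idB$ and $\|V^i\|\le CG(q)$, such that
\begin{gather}
V^1-V^2\le\Delta^2,\qquad V^1-V^2\ge q/3\ \mbox{ on }[\Delta^1=0,\ \Delta^2\ge q],\label{V1}\\
v^2\ge\kappa|\zeta^2|,\qquad v^1\ge\kappa|\zeta^1|+k^1\ind_{[\Delta^2<q]}.\label{V2}
\end{gather}
\end{lemma}
\begin{proof}
Let $H=q/(q+|a-b|)$ and let $(R,\eta)$ solve the BSDE
\[
dR=-(C_0H+\kappa|\eta|)dt+\eta\,dB,\qquad R_1=0,
\]
where $C_0>0$ is chosen below. Define
\[
\Lambda^1=q+\Delta^1+2\Delta^2,\qquad\Lambda^2=q+\Delta^1+\Delta^2,\qquad V^i=q\log(\Lambda^i/q)+R.
\]
Then $V^1-V^2=q\log(1+\Delta^2/\Lambda^2)$. This gives \eqref{V1}, because $\Lambda^2\ge q$ and $\log\frac32>\frac13$.

Write $d\Lambda^i=\mu^idt+\Lambda^i\nu^idB$, with $|\mu^i|\le C$. By It\^o's formula, $\zeta^i=q\nu^i+\eta$ and
\[
v^i-\kappa|\zeta^i|\ge C_0H-\frac{q|\mu^i|}{\Lambda^i}+q\Big(\frac12|\nu^i|^2-\kappa|\nu^i|\Big)\ge C_0H-\frac{Cq}{\Lambda^i}-\frac{\kappa^2q}2.
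\]
We have $q/\Lambda^i\le H$ and $q\le(1+2\kappa)H$. By \eqref{density}, we also have $k^1\ind_{[\Delta^2<q]}\le C\ind_{[|a-b|<q]}\le2CH$. So \eqref{V2} holds for a suitable $C_0=C_0(\kappa)$.

It remains to estimate $R$. Since $H=\int_0^\infty\ind_{[|a-b|\le p]}\,q(q+p)^{-2}dp$, (H4) gives
\[
\E\Big[\int_t^1H_sds\,\Big|\,\F_t\Big]\le\kappa\big(F(q)+G(q)\big)\le2\kappa G(q).
\]
Writing $(\int_t^1H)^2=2\int_t^1H_s(\int_s^1H)ds$ and conditioning on $\F_s$, we see that $\E[(\int_t^1H)^2|\F_t]\le8\kappa^2G(q)^2$. Now $R_t=C_0\E^Q[\int_t^1H|\F_t]$, where $Q$ is a Girsanov transform of $\PP$ with kernel bounded by $\kappa$. The Cauchy--Schwarz inequality yields $0\le R\le CG(q)$. Finally, $0\le q\log(\Lambda^i/q)\le Cq\log(e/q)\le CG(q)$ by \eqref{Glow}.
\end{proof}

\step3{The effect of one iteration.}
\begin{lemma}\label{one}
Let $\lambda\ge0$ be a constant, and let $V^1,V^2$ be as above.
\begin{itemize}
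\item[(a)] If $\hat Y^2$ solves the RBSDE $(\psi_2,\xi^2)$ with an upper barrier $U\ge Y^1+b-V^1-\lambda$, then $\hat Y^2\ge Y^2-V^2-\lambda$.
\item[(b)] If $\hat Y^1$ solves the RBSDE $(\psi_1,\xi^1)$ with a lower barrier $S\ge Y^2-a-V^2-\lambda-q/3$, then $\hat Y^1\ge Y^1-V^1-\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
We apply Lemma \ref{max} to $X=Y^i-\hat Y^i-V^i-\lambda$. Here $X_1\le0$ and $\zeta=Z^i-\hat Z^i-\zeta^i$. On $[X>0]$ we have $Y^i>\hat Y^i$, so
\[
\psi_i(t,Y^i,Z^i)-\psi_i(t,\hat Y^i,\hat Z^i)\le\kappa|\zeta|+\kappa|\zeta^i|.
\]
On that set, therefore,
\begin{equation}\label{dA}
dA+\kappa|\zeta|dt\ge(v^i-\kappa|\zeta^i|)dt+(-1)^i(dK^i-d\hat K^i).
\end{equation}
In case (a), on the support of $d\hat K^2$ we have $\hat Y^2=U\ge Y^2+\Delta^2-V^1-\lambda$, hence $X\le0$ by \eqref{V1}. So $d\hat K^2=0$ on $[X>0]$. In case (b), on $[\Delta^1=0,\ \Delta^2\ge q]$ we have $\hat Y^1\ge S\ge Y^1-V^2-\lambda-q/3$, hence again $X\le0$ by \eqref{V1}. So $dK^1=k^1\ind_{[\Delta^2<q]}dt$ on $[X>0]$. In both cases \eqref{V2} makes the right side of \eqref{dA} nonnegative on $[X>0]$.
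\end{proof}

\step4{Proof of Theorems \ref{stab}(i) and \ref{rate}(i).}
Let $\tilde Y$ be as in Theorem \ref{stab}(i). It is bounded by Step 1, so we may assume that $q:=9p\le1$. Suppose that $\tilde Y^1\ge Y^1-V^1-\lambda$, as is the case for large $\lambda$. Lemma \ref{one}(a) gives $\tilde Y^2\ge Y^2-V^2-\lambda-p$. Part (b) then gives $\tilde Y^1\ge Y^1-V^1-(\lambda-p)^+$. After finitely many repetitions we reach $\lambda=0$. Thus $\tilde Y^i\ge Y^i-CG(p)$, and the opposite inequalities follow from \eqref{sym}. Taking $\tilde a=a$, $\tilde b=b$ and $p\to0$ proves uniqueness.

Put $e_n=\|Y^1-Y^{1,n}\|$. This sequence is nonincreasing. By Lemma \ref{one}, the inequality $Y^{1,n}\ge Y^1-V^1-\lambda$ implies $Y^{1,n+1}\ge Y^1-V^1-(\lambda-q/3)^+$. Starting from $\lambda=e_n$, we obtain
\[
e_{n+l}\le C_1G(q)+(e_n-lq/3)^+,\qquad l\ge0,\quad0<q\le1,
\]
where we may take $C_1=C_1(\kappa)\ge e_0$. Let $n_0=0$ and $n_j=n_{j-1}+\lceil12C_1m_j\rceil$. Using $q=q_j$, we find by induction that $e_{n_j}\le C_14^{-j}$. By \eqref{sumI}, $n_J\le C_2I(4^{-J-1})$ for some $C_2=C_2(\kappa)$. Given $n$, let $J\ge-1$ be the largest integer with $C_2I(4^{-J-1})\le n$. Then
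\[
e_n\le C_14^{-J}\le16C_1\,\rho(n/C_2).
\]
Finally, Lemma \ref{max} applied to $Y^2-Y^{2,n+1}-e_n$, which is nonpositive on the support of $dK^{2,n+1}$, gives $\|Y^2-Y^{2,n+1}\|\le e_n$.\qed

\begin{remark}\label{fv}
Suppose that $b-a$ has no martingale part. In Lemma \ref{corr} we can then take $H=\ind_{[|a-b|\le q]}$, $V^2=R$ and $V^1=R+\min((b-a)^+,q)$, since the last term has a time derivative bounded by $CH$. This gives $\|V^i\|\le CF(q)$, so both upper bounds hold with $F$ in place of $G$. For $F(p)=p$, stability is then Lipschitz and convergence is geometric.
\end{remark}

\subsection{The lower bounds}

We build costs for which the profit side must either exit about $m_j$ times or lose about $4^{-j}$. We then chain such blocks together by coin tosses, which keep the expected occupation time bounded.

\step1{Choice of the scales.}
\begin{lemma}\label{sizes}
For every $j\ge1$ there is a list $r_1\le\dots\le r_{M_j}$ of numbers in $[q_j,2^{-j}]$ such that
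\[
M_j\ge\frac{m_j}8,\qquad\sum_kr_k\le3\cdot2^{-j},\qquad\sum_{k:\,r_k\le p}r_k\le3F(p)\quad\mbox{for all }p>0.
\]
\end{lemma}
\begin{proof}
Let $\ell_i=2^iq_j$. By concavity $F(\ell_j)\le2^jF(q_j)\le2^{-j}$, and hence $\ell_j\le2^{-j}$. Put $w_0=F(\ell_0)$ and $w_i=F(\ell_i)-F(\ell_{i-1})$. For $0\le i\le j$, enter $\ell_i$ in the list $\lceil w_i/\ell_i\rceil$ times. The entries not exceeding $\ell_i$ add up to at most $F(\ell_i)+2\ell_i\le3F(\ell_i)$. This proves the last two inequalities.

The numbers $f_i=F(\ell_i)/\ell_i$ are nonincreasing. Since $w_0/\ell_0=f_0$ and $w_i/\ell_i=f_i-f_{i-1}/2$ for $i\ge1$, we have $M_j\ge\frac12\sum_{i\le j}f_i$. Also $1/\ell_{2j+1}=m_j/2$. Therefore
\[
m_j=\int_{\ell_0}^\infty\frac{F(p)}{p^2}dp\le\sum_{i\le2j}f_i+\frac1{\ell_{2j+1}}\le2\sum_{i\le j}f_i+\frac{m_j}2\le4M_j+\frac{m_j}2.\qedhere
\]
\end{proof}

\step2{Construction of the data.}
We define $(a,b)$ on $[0,\infty)$, extending $W$ to that interval, and restrict to $[0,1]$ afterwards. Only one of the two costs moves at a time. A \emph{round of size $r$} starts from $(a,b)=(0,r)$ and consists of five moves:
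\begin{enumerate}
\item $a$ increases at unit speed from $0$ to $r/2$;
\item $db=dW$ until $b$ hits $0$ or $1$;
\item $b$ increases at unit speed from $0$ to $r/4$;
\item $da=dW$ until $a$ hits $0$ or $1$;
\item $b$ increases at unit speed from $r/4$ to $r$.
\end{enumerate}
If move 2 or move 4 ends at level $1$, both costs are frozen for ever. Otherwise the round ends at $(0,r)$. We call the time interval of move 5 an \emph{exposure}. It has length $3r/4$, and $a=0$ on it.

\emph{Block $j$} consists of rounds of the sizes $r_1,\dots,r_{M_j}$ of Lemma \ref{sizes}, in that order. Between two rounds, $b$ increases at unit speed from one size to the next.

A \emph{programme} is a finite or infinite sequence $j_1,j_2,\dots$ of distinct integers, all at least $7$. At time $0$ we start block $j_1$. When block $j_l$ is completed and is not the last one, we toss a fair coin as follows: both costs pause for a time equal to the current value of $b$, and the toss succeeds if the increment of $W$ over the pause is positive. After a success, $b$ moves at unit speed to the first size of block $j_{l+1}$, and that block starts. After a failure, or after the last block, $b$ increases at unit speed to $1$ and both costs are frozen.

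Almost surely only finitely many blocks occur. So $a$ and $b$ are It\^o processes with values in $[0,1]$, whose drifts and volatilities are bounded by $1$. We complete the data by
\[
\psi_1=-\ind_{[a=0]},\qquad\psi_2=0,\qquad\xi^1=\xi^2=0.
\]
Then (H1)--(H3) hold with $\kappa=1$, and $(\cS)$ has the solution
\begin{equation}\label{zero}
Y^1=Y^2=0,\qquad dK^1=\ind_{[a=0]}dt,\qquad K^2=0.
\end{equation}

Let $\theta_k$ be the time at which block $j_k$ is completed, with $\theta_k=\infty$ if this never happens. We claim that
\begin{equation}\label{survive}
\PP(\theta_k<1)\ge2^{-k}.
\end{equation}
By the strong Markov property, the Brownian moves and the tosses may be regarded as independent. By Lemma \ref{sizes}, the starting points of all the Brownian moves in the programme have sum at most
\begin{equation}\label{start}
\frac32\sum_{j\ge7}3\cdot2^{-j}=\frac9{128}.
\end{equation}
A Brownian move from $x$ ends at $1$ with probability $x$ and has mean duration at most $x$. With probability at least $1-\frac9{128}-\frac{18}{128}>\frac12$, all these moves therefore end at $0$ and take a total time at most $\frac12$. The other moves and the pauses before $\theta_k$ take a total time at most $\sum_{j\ge7}9\cdot2^{-j}<\frac12$. The first $k-1$ tosses succeed with probability $2^{-(k-1)}$. This proves \eqref{survive}.

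\step3{Verification of (H4).}
For $p\ge\frac12$ there is nothing to prove, since $2F(p)\ge1$. Let $p<\frac12$. Frozen costs satisfy $|a-b|>p$. We estimate the time spent in $[|a-b|\le p]$ after $t$, given $\F_t$.

Moves 1, 3 and 5 of a round of size $r$ last $3r/2$ in all, and $|a-b|\ge r/4$ during them. In one block they contribute at most $\frac32\cdot3F(4p)\le18F(p)$. The increases of $b$ between rounds contribute at most $p$ together, because the sizes are ordered. The following pause and the passage to the next block contribute at most $p$ each. The total is at most $21F(p)$ per block. Every toss that has not begun at time $t$ is fair given $\F_t$. The conditional expected number of blocks still to be counted, including the current one, is thus at most $1+1+\frac12+\frac14+\dots=3$. The final increase of $b$ to $1$ contributes at most $p$.

For Brownian motion started at $x$ and killed at $\{0,1\}$, the Green function is at most $2x(1-x)$. The expected time it spends in an interval of length $2p$ is therefore at most $\min(p,4xp)$. So a Brownian move in progress at time $t$ contributes at most $p$, and by \eqref{start} all later ones together contribute at most $p$.

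The sum is at most $63F(p)+3p\le66F(p)$. Hence the data belong to $\D(F,66)$, and \eqref{zero} is the unique solution.

\step4{The loss caused by a limited number of exits.}
Fix $n\ge1$ and $p\ge0$, and consider the increasing scheme for the costs $(a+p,b)$. Put $\sigma_0=0$. For $1\le i\le n$, let $\tau_i$ be the first time $s\ge\sigma_{i-1}$ at which $Y^{1,n+1-i}$ equals its barrier, and let $\sigma_i$ be the first time $s\ge\tau_i$ at which $b=0$. Each of these times is set equal to $1$ if there is no such $s\le1$.

Write $m=n+1-i$. The process $K^{1,m}$ is constant on $[\sigma_{i-1},\tau_i]$. Since $a\ge0$ and the terminal values vanish,
\[
Y^{1,m}_{\tau_i}\le Y^{2,m}_{\tau_i}-p\ind_{[\tau_i<1]},\qquad Y^{2,m}_{\sigma_i}\le Y^{1,m-1}_{\sigma_i}.
\]
As $\psi_2=0$, the process $Y^{2,m}$ is a submartingale. Consequently
\[
\E Y^{1,m}_{\sigma_{i-1}}\le\E\Big[Y^{1,m-1}_{\sigma_i}-\int_{\sigma_{i-1}}^{\tau_i}\ind_{[a_s=0]}ds-p\ind_{[\tau_i<1]}\Big].
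\]
Also $\E Y^{1,0}_{\sigma_n}=-\E\int_{\sigma_n}^1\ind_{[a_s=0]}ds$. Let $\Gamma=\bigcup_{i=1}^n[\tau_i,\sigma_i)$ and $N=\#\{i:\tau_i<1\}\le n$. Summing over $i$ gives
\begin{equation}\label{loss}
-Y^{1,n}_0\ge\E\Big[\int_{[0,1]\setminus\Gamma}\ind_{[a_s=0]}ds+pN\Big].
\end{equation}
Any two exposures are separated by a zero of $b$, whereas $[\tau_i,\sigma_i)$ contains no zero of $b$. Hence \emph{$\Gamma$ meets at most $N$ exposures}.

\begin{lemma}\label{key}
If $p=0$ and $2n\le M_{j_1}+\dots+M_{j_k}$, then
\[
Y^1_0-Y^{1,n}_0\ge\frac3{64}\min_{1\le l\le k}2^{-l}4^{-j_l}.
\]
\end{lemma}
\begin{proof}
Let $E_l$ be the event that $\theta_l<1$ and that at least half of the exposures of block $j_l$ are disjoint from $\Gamma$. Then $E_l\in\F_{\theta_l}$. By the assumption on $n$, we have $[\theta_k<1]\subset E_1\cup\dots\cup E_k$. To reach block $j_k$ after $\theta_l$, a further $k-l$ tosses must succeed. With \eqref{survive} this gives
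\[
2^{-k}\le\sum_{l\le k}\PP(E_l\cap[\theta_k<1])\le\sum_{l\le k}2^{l-k}\PP(E_l),
\]
that is, $\sum_l2^l\PP(E_l)\ge1$. On $E_l$, the exposures of block $j_l$ contribute at least $\frac12M_{j_l}\cdot\frac34q_{j_l}\ge\frac3{64}4^{-j_l}$ to the integral in \eqref{loss}. Different blocks occupy disjoint time intervals. So $-Y^{1,n}_0\ge\frac3{64}\sum_l4^{-j_l}\PP(E_l)$, and the claim follows since $Y^1_0=0$.
\end{proof}

\step5{Proof of Theorems \ref{rate}(ii) and \ref{stab}(ii).}
Given $n$, let $J\ge7$ be the smallest integer with $\sum_{j=7}^Jm_j\ge16n$. Use the programme $J,J-1,\dots,7$, so that $j_l=J+1-l$. By Lemma \ref{sizes}, Lemma \ref{key} applies with $k=J-6$. Since $2^{-l}4^{-j_l}\ge\frac124^{-J}$, it gives $Y^1_0-Y^{1,n}_0\ge\frac3{128}4^{-J}$. If $J=7$ we are done, because $\rho\le1$. Otherwise \eqref{sumI} and the monotonicity of $(m_j)$ give
\[
I(4^{-(J-1)})\le3\sum_{j=1}^{J-1}m_j\le21\sum_{j=7}^{J-1}m_j\le336n.
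\]
Hence $4^{-J}\ge\frac14\rho(336n)$, which proves Theorem \ref{rate}(ii).

Given $p\in(0,1]$, let $j\ge7$ be the smallest integer with $4^{-j}\le G(p)$. Then $q_j\le p$ and $4^{-j}\ge4^{-7}G(p)$. Use the programme that consists of block $j$ alone. On $[\theta_1<1]$, the expression under the expectation in \eqref{loss} is at least
\[
\tfrac34q_j(M_j-N)^++pN\ge\tfrac34q_jM_j\ge\tfrac3{32}4^{-j}.
\]
By \eqref{survive}, every iterate for the costs $(a+p,b)$ satisfies $Y_0^{1,n}\le-\frac3{64}4^{-j}$. Letting $n\to\infty$ and using Theorem \ref{known} proves Theorem \ref{stab}(ii).\qed

\subsection{Slow convergence: three counter-examples}

We now prove Theorem \ref{fixed}. The last two examples rest on a lower bound valid for arbitrary data with generators free of $(y,z)$. It shows that the scheme is slow whenever much of the reflection takes place while the costs are close.

\begin{lemma}\label{general}
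Assume \emph{(H1)--(H3)}, with generators that do not depend on $(y,z)$. For any solution of $(\cS)$, any $p>0$ and any $n\ge0$,
\[
Y^1_t-Y^{1,n}_t\ge Q_t-np,\qquad\mbox{where }Q_t=\E\Big[\int_t^1\ind_{[b_s-a_s\le p]}dK^1_s\,\Big|\,\F_t\Big].
\]
\end{lemma}
\begin{proof}
For $n=0$ the left side equals $\E[K^1_1-K^1_t|\F_t]$. Assume the claim for $n$, and let $X=Y^{2,n+1}-Y^2+Q-(n+1)p$. From $Y^{2,n+1}\le Y^{1,n}+b$ we get $X\le\Delta^2-p$. The finite variation part of $X$ is
\[
dK^{2,n+1}-dK^2-\ind_{[b-a\le p]}dK^1.
\]
The last two measures are carried by $[\Delta^2\le p]$, so $X\le0$ by Lemma \ref{max}.

Next let $X'=Y^{1,n+1}-Y^1+Q-(n+1)p$. Its finite variation part is $\ind_{[b-a>p]}dK^1-dK^{1,n+1}$. On the support of $dK^{1,n+1}$ we have $X'=X-\Delta^1\le0$. Lemma \ref{max} gives $X'\le0$, which is the claim for $n+1$.
\end{proof}

We take $\psi_1=0$, $\psi_2=1$ and $\xi^1=\xi^2=0$ in those two examples. If $a,b\ge0$ satisfy $ab=0$, (H2) and \eqref{null}, a direct check and Theorem \ref{known} show that the unique solution is
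\begin{equation}\label{explicit}
Y^1_t=Y^2_t=\E\Big[\int_t^1\ind_{[b_s>0]}ds\,\Big|\,\F_t\Big],\qquad dK^1=\ind_{[b>0]}dt,\qquad dK^2=\ind_{[a>0]}dt.
\end{equation}

\paragraph{First example: a stretched exponential.}
Let $F(p)=p$ and use the infinite programme $j_l=l+6$. Here $m_j=\log(e/q_j)\ge j$, because $q_j\le4^{-j}$. Thus $M_{j_1}+\dots+M_{j_k}\ge k^2/16$. Lemma \ref{key} with $k=\lceil6\sqrt n\rceil$ gives $Y^1_0-Y^{1,n}_0\ge c8^{-k}$, which proves (i).

\paragraph{Second example: a power.}
Let $a=0$ and $b_t=t^{1/\gamma}$. These data belong to $\D(F,1/\gamma)$ for $F(p)=p^\gamma$. By \eqref{explicit} and Lemma \ref{general}, $Y^1_0-Y^{1,n}_0\ge p^\gamma-np$ for $0<p\le1$. The choice $p=(2n)^{-1/(1-\gamma)}$ proves (ii).

\paragraph{Third example: no rate.}
Let $\chi(x)=e^{-1/x}$ for $x>0$ and $\chi(x)=0$ otherwise. For each $k\ge1$, only finitely many $n$ satisfy $10\delta_n>1/k$. Choose $c_k\in(0,2^{-k}]$ with $c_k\le2^{-k}\delta_n/n$ for all those $n$, and put
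\[
h(x)=\sum_{k\ge1}c_k\chi(x-1/k).
\]
Then $h$ is a nondecreasing $C_b^\infty$ function, positive exactly on $(0,\infty)$, and $h(10\delta_n)\le\delta_n/n$. Let $a_t=h(-W_t)$ and $b_t=h(W_t)$, so that \eqref{explicit} applies. For $s,x\in(0,1]$ we have $\PP(0<W_s\le x)\ge x/5$. Lemma \ref{general} with $p=h(10\delta_n)$ therefore gives
\[
Y^1_0-Y^{1,n}_0\ge2\delta_n-\delta_n=\delta_n\qquad\mbox{as soon as }10\delta_n\le1.
\]
After the substitution \eqref{sym}, the same computation with $-W$ in place of $W$ applies to the decreasing scheme. This proves (iii).\qed

\section{Regularity for the related variational inequalities}

\subsection{The Markovian system}

Let $X^{t,x}$ solve $dX_s=\mu(s,X_s)ds+\sigma(s,X_s)dB_s$ on $[t,1]$, with $X_t=x\in\R^k$. The coefficients are Lipschitz in $x$ and of linear growth, uniformly in $s$, and $\mathcal L$ is the generator. Consider $(\cS)$ on $[t,1]$ with the data $\psi_i(s,X_s)$, $g^i(X_1)$, $a(s,X_s)$ and $b(s,X_s)$. When its solution is unique, put $u^i(t,x)=Y^i_t$. The associated system is
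\[
(VI)\quad\left\{\begin{array}{l}
\min\{u^1-u^2+a,\ -\partial_tu^1-\mathcal Lu^1-\psi_1\}=0,\\
\max\{u^2-u^1-b,\ -\partial_tu^2-\mathcal Lu^2-\psi_2\}=0,\\
u^1(1,\cdot)=g^1,\qquad u^2(1,\cdot)=g^2.
\end{array}\right.
\]
By \cite[Theorem 4.1]{DHM}, $(u^1,u^2)$ is a continuous viscosity solution of $(VI)$ if the data are continuous, of polynomial growth and compatible at time $1$, if $a,b\in C^{1,2}$, and if the times at which $a=b$ form a null set along every $X^{t,x}$.

\subsection{Limits to the regularity of the solution}

Under those assumptions continuity cannot be improved at all. Under (H4) with a power gauge it improves to H\"older continuity, with exactly the exponent of the gauge.

\begin{thm}\label{reg}
\begin{itemize}
\item[(i)] Let $\varphi:\R^k\to[0,1]$ be any continuous function. There are $C_b^\infty$ data satisfying the above assumptions, with $\mu=\sigma=0$, such that $u^1(0,\cdot)=u^2(0,\cdot)=\varphi$.
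\item[(ii)] Let $0<\gamma<1$. Suppose that $\psi_i,g^i,a,b$ are Lipschitz in $x$, uniformly in time, and that \emph{(H1)--(H4)} hold on $[t,1]$ along every $X^{t,x}$, with one constant $\kappa$ and $F(p)=p^\gamma$. Then $u^1$ and $u^2$ are $\gamma$-H\"older in $x$, uniformly in $t$. No larger exponent holds in general.
\item[(iii)] For planar Brownian motion $X$ there are $C_b^\infty$ data for which $(\cS)$ has a unique solution from every $(t,x)$, and $u^1(t,\cdot)$ is not $C^{1,1}$ near the origin for any $t<1$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Every open set is the positivity set of a nonnegative $C_b^\infty$ function. Choose such functions $b$ and $a$ for the sets $\{t<\varphi(x)\}$ and $\{t>\varphi(x)\}$ respectively, and take $\psi_1=0$, $\psi_2=1$, $g^i=0$. For each $x$ the costs agree only at $t=\varphi(x)$. By \eqref{explicit}, $u^i(t,x)=(\varphi(x)-t)^+$.

(ii) We use Bernstein's classical passage from a rate of approximation to smoothness. Constants may now depend on $\gamma$ and on the Lipschitz constants. Fix $t,x,x'$ with $0<|x-x'|\le1$; larger distances are covered by the boundedness of $u^i$. Put
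\[
D_s=e^{\lambda(1-s)}\big(|X^{t,x}_s-X^{t,x'}_s|^2+|x-x'|^2\big)^{1/2}.
\]
By It\^o's formula, $D_s+\int_t^sD_rdr$ is a supermartingale if $\lambda$ is large enough in terms of the Lipschitz constants of $\mu$ and $\sigma$. Let $L$ be a Lipschitz constant for $\psi_i,g^i,a,b$. Suppose that, at some step of the scheme, the barriers for $x$ and $x'$ differ by at most $L'D$, where $L'\ge L$. Then the two Snell envelopes differ at time $s$ by at most
\[
\esssup_{\tau\ge s}\E\Big[\int_s^\tau LD_rdr+L'D_\tau\,\Big|\,\F_s\Big]\le L'D_s.
\]
By induction, the two versions of $Y^{1,n}$ differ by at most $(2n+1)LD$, and those of $Y^{2,n+1}$ by at most $(2n+2)LD$. Section \ref{upper} applies on $[t,1]$ with the same constants. Hence
\[
|u^i(t,x)-u^i(t,x')|\le Cn^{-\gamma/(1-\gamma)}+Cn|x-x'|,\qquad n\ge1.
\]
The choice $n=\lceil|x-x'|^{\gamma-1}\rceil$ gives the H\"older estimate.

For optimality take $k=1$, $\mu=\sigma=0$, $\psi_1=0$, $\psi_2=1$, $a=\sin x$, $b=t^{1/\gamma}$, $g^1=0$ and $g^2=\sin x$. The time spent in $[|a-b|\le p]$ is at most $(2p)^\gamma$, so the assumptions hold. With $t_x=((\sin x)^+)^\gamma$, the solution is
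\[
u^1(t,x)=1-\max(t,t_x),\qquad u^2=u^1+\min(a,b),
\]
with $dK^1=\ind_{[t>t_x]}dt$ and $dK^2=(1+\partial_tb)\ind_{[t<t_x]}dt$. At $x=0$, the function $u^1(0,\cdot)$ is not H\"older of any order greater than $\gamma$.

(iii) Take $\psi_1=0$, $\psi_2=1$, $g^i=0$, and nonnegative $C_b^\infty$ functions $b$ and $a$ that are positive exactly on $\{x_1x_2>0\}$ and $\{x_1x_2<0\}$ respectively. Let $\Phi(y)=2\PP(W_1\le y)-1$. By \eqref{explicit},
\[
u^1(t,x)=\frac{1-t}2+\frac12\int_0^{1-t}\Phi(x_1/\sqrt s)\,\Phi(x_2/\sqrt s)\,ds.
\]
Let $x=(r,r)$ with $0<r^2<1-t$. Since $\Phi(y)\ge2y/5$ on $[0,1]$,
\[
u^1(t,x)+u^1(t,-x)-2u^1(t,0)\ge\frac4{25}\,r^2\log\frac{1-t}{r^2},
\]
and the right side is not $O(r^2)$ as $r\to0$.
\end{proof}

\begin{remark}
The singularity in (iii) is the classical logarithmic singularity of the potential of a quadrant. The closest result we know is that of Aleksanyan \cite{Al}, who shows that $C^{1,1}$ regularity can fail for the minimal solution of an elliptic two-mode switching problem with free loops.
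\end{remark}

\end{document}
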